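# Tight bounds for active classification with comparison queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Kane, Lovett, Moran and Zhang showed that in a class of inference dimension $k$, a randomized algorithm can reveal the labels of $n$ points using $O(k\log k\log n)$ label and comparison queries. Their lower bound is $\Omega(k)$.

We determine the worst-case query complexity for all $k\ge3$ and all $n$, up to a constant factor. For $n\ge k^2$ it is $\Theta(k\log k\log n)$ for randomized algorithms, even if they may err, and $\Theta(k\log^2k\log n)$ for deterministic algorithms. Thus their algorithm is optimal, and derandomizing it costs exactly one more factor of $\log k$. The lower bounds use an affine plane to hide information in a linear order, so that sorting $O(k)$ points recovers it but cheaper methods do not.

We also show that their bound on the inference dimension of half spaces over $\{0,\dots,N\}^d$ is tight. In particular, the Boolean hypercube has inference dimension $\Theta(d\log d)$.

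## 1 Introduction

In pool-based active learning, an algorithm holds $n$ unlabeled points and wants their labels while asking an annotator few questions. Label queries alone often save nothing. Kane, Lovett, Moran and Zhang (2017), henceforth KLMZ, considered concepts of the form $\mathrm{sign}(f)$ and also allowed *comparison queries*, "$f(x)\ge f(y)$?".

They analyzed this model through the *inference dimension*. A class has inference dimension at most $k$ if, among any $k$ points, the label of one follows from the labels and the order of the others. For such a class, sorting $O(k)$ random points determines half of all the labels with constant probability. Repeating this reveals every label after $O(k\log k\log n)$ queries.

The factor $\log k$ looks avoidable. It pays for a complete sort in every round, although the learner only wants labels. The use of randomness also looks avoidable, and for half spaces it was removed by Kane, Lovett and Moran (2019). This leads to the question we answer:

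> *What is the best query bound that the inference dimension guarantees?*

### 1.1 Example: binary search behind a mask

We describe the hard classes informally. Split the sample into $K$ rows, called *tracks*, of $t$ points each. Each track has one positive point, its *target*. Every other point carries a *clue*, which says whether the target is to its left or to its right. If clues could be queried directly, the inference dimension would be $O(K)$, and binary search would use about $K\log t$ queries.

Now give each point a random $b$-bit *mask*, and let $f$ order the negative points by mask first and by clue second. A comparison says nothing about clues unless the two masks are equal. Reaching a clue therefore takes $\Omega(b)$ comparisons on average, and the total rises to about $Kb\log t$. For $b=\Theta(\log K)$ this is the desired bound.

The difficulty is that masks also obstruct inference, because the order of a sample is consistent with many assignments of masks. To repair this, we let each pair (mask, clue) list the tracks in its own order. The tracks are the points of an affine plane, and each pair sweeps the plane in a different direction. The sequence of tracks in a sorted sample then reveals enough clues to keep the inference dimension at $O(K)$.

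**Paper organization.** Section 1.2 states the results, Section 1.3 covers earlier work, and Section 1.4 lists open problems. Section 2 has the definitions, and Sections 3, 4 and 5 have the proofs.

### 1.2 Results

#### 1.2.1 Inference dimension and comparison queries

**Exact recovery of labels.** Let $R(k,n)$ be the expected number of queries needed to reveal $n$ labels with probability at least $2/3$, in the worst class of inference dimension at most $k$. Let $D(k,n)$ be the number needed by deterministic algorithms.

**Theorem 1.1.** *For all $k\ge3$ and $n\ge1$,*
$$R(k,n)=\Theta\Big(k\log k\cdot\log\Big(1+\frac{n}{k\log k}\Big)\Big),$$
$$D(k,n)=\Theta\Big(k\log^2k\cdot\log\Big(1+\frac{n}{k\log^2k}\Big)\Big).$$
*In particular, for $n\ge k^2$ we have $R(k,n)=\Theta(k\log k\log n)$ and $D(k,n)=\Theta(k\log^2k\log n)$.*

The two lower bounds are our main contribution. All functions in the hard classes are injective, so ties play no role. The randomized upper bound is attained by the KLMZ algorithm, stopped early, which never errs. The deterministic upper bound adapts an argument of Kane, Lovett and Moran (2019).

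**Statistical learning.** The randomized lower bound also holds for approximate learning.

**Corollary 1.2.** *For every sufficiently large $k$ and every $0<\epsilon\le1/k$, there is a class on a finite domain, with inference dimension and VC dimension at most $k$, with the following property. Learning it under the uniform distribution, with error $\epsilon$ and confidence $2/3$, requires $\Omega(k\log k\log(1/\epsilon))$ queries.*

This matches the upper bound in Corollary 1.6 of KLMZ.

**Sketch of the deterministic lower bound.** The construction of Section 1.1 has room for clues of $\Theta(\log k)$ bits. An adversary uses such a clue as a Bloom filter. It certifies that the points already examined in a track are negative, and says little about the rest. The examined points then infer each other, as a small inference dimension requires. However, the learner needs $\Omega(\log k)$ clues to shrink a track by a constant factor, and each clue costs $\Omega(\log k)$ comparisons.

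#### 1.2.2 General framework

KLMZ also treat arbitrary additional queries. If all queries on $s$ points can be resolved at cost $Q(s)$, their Theorem 3.2 gives a randomized algorithm with $O(Q(4k)\log n)$ queries. In this generality, derandomization can square the cost of a round.

**Theorem 1.3.** *Let $b$ be a positive multiple of $4$ and let $n\ge8b^3$. There is a class on at most $n$ points, with $20b$ additional yes/no queries about each value $f(x)$, whose inference dimension for these queries is at most $4$. Every deterministic algorithm that reveals its labels makes $\Omega(b^2\log n)$ queries.*

Here $Q(s)=O(bs)$, so $O(b\log n)$ randomized queries suffice.

#### 1.2.3 Half spaces

KLMZ obtain their bound for points of small bit complexity by combining the general algorithm with an estimate of the inference dimension. This estimate cannot be improved either.

**Theorem 1.4.** *For all $d\ge3$ and $N\ge1$, homogeneous half spaces over $\{0,\dots,N\}^d$ have inference dimension $\Theta(d\log(Nd))$.*

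### 1.3 Related work

With label queries only, the inference dimension is essentially the star number of Hanneke and Yang (2015). With comparisons, Theorem 1.5 of KLMZ gives the bounds $\Omega(k)$ and $O(k\log k\log n)$. Counting the labelings of $\Theta(k)$ independent thresholds gives $R(k,n)=\Omega(k\log(n/k))$. We know of no stronger earlier lower bound on $R$ or on $D$.

For all half spaces on a subset of $\mathbb R^d$ of inference dimension $k$, Kane, Lovett and Moran (2019) gave a deterministic algorithm with $O((k+d\log(dk))\log n)$ queries. It uses the fact that linear functions induce few orders. Theorem 1.1 shows that without such an assumption, derandomization has a cost.

The framework has since been applied to distributional learning (Hopkins, Kane and Lovett, 2020), bounded memory (Hopkins, Kane, Lovett and Moshkovitz, 2021), and combinatorial optimization (Cohen-Addad et al., 2025). The last of these uses versions of both the $O(k\log k\log n)$ bound and the $O(d\log d)$ bound for the hypercube.

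Several of our ingredients have precedents.

- Recovering positions from a sequence that has no long monotone matching with itself is the idea behind synchronization strings (Haeupler and Shahrasbi, 2017).
- Fixing masks bit by bit is a classical adversary for comparison problems (see Borodin, Guibas, Lynch and Yao, 1981).
- Our filters follow Bloom (1970). Keeping a short bit vector together with a growing prefix resembles Stoeckl's (2023) streaming algorithm for finding a missing item.
- Section 4.6 uses the coset coding of Ozarow and Wyner (1984).
- Section 5 combines the three-dimensional example of KLMZ with disjoint repair groups, as in Fazeli, Vardy and Yaakobi (2015).

### 1.4 Discussion and future research

**Natural classes.** Theorem 1.1 concerns the worst class of a given inference dimension. It does not rule out faster algorithms for particular classes, such as half spaces in low dimension. Is there a natural class that needs a full sort in every round?

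**Other relative queries.** Resolving all queries "is $y$ closer to $x$ than $z$ is?" on $k$ points takes $O(k^2\log k)$ questions. Is the resulting bound $O(k^2\log k\log n)$ optimal, and what does derandomization cost there?

## 2 Preliminaries

Logarithms are to base $2$, and $[b]=\{1,\dots,b\}$.

**Classes and queries.** A class is a pair $(X,\mathcal F)$, where $X$ is a finite set and $\mathcal F$ is a set of functions $X\to\mathbb R$. The label of $x$ under $f$ is positive if $f(x)\ge0$ and negative otherwise. An algorithm knows $(X,\mathcal F)$ and asks label and comparison queries about an unknown $f\in\mathcal F$. It must output the labels of all of $X$. Its success probability and its (expected) number of queries are measured on the worst $f$.

**Inference.** We write $S\Rightarrow_f x$ if every $g\in\mathcal F$ that answers all queries on $S$ as $f$ does also labels $x$ as $f$ does. The *inference dimension* is the least $k$ such that, for every $f$, every set $S$ of size $k$ contains a point $x$ with $S\setminus\{x\}\Rightarrow_f x$.

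**Definition 2.1.** A set $S$ is a *star* for $f$ if every $x\in S$ has a *witness* $g_x\in\mathcal F$, which answers all queries on $S\setminus\{x\}$ as $f$ does but labels $x$ differently.

Subsets of stars are stars, so the inference dimension is one more than the size of the largest star.

The quantities $R(k,n)$ and $D(k,n)$ are maxima over classes with $|X|=n$ and inference dimension at most $k$. They are nondecreasing in $k$. They are also nondecreasing in $n$: add a point at which each function is positive and larger than everywhere else. This point lies in no star, and queries involving it have known answers.

## 3 Upper bounds

The proof of Theorem 3.2 in KLMZ gives a randomized step that determines half of the labels in any given set, using $O(k\log k)$ queries in expectation. Repeat this step until at most $k\log k$ labels are unknown, and query those directly. This gives the upper bound on $R(k,n)$.

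For $D(k,n)$ we use the following lemma. Its proof is the double sampling argument of Kane, Lovett and Moran (2019), with a count of orders that is valid in every class.

**Lemma 3.1.** *Let $(X,\mathcal F)$ have inference dimension at most $k$, and let $\emptyset\neq W\subseteq X$. There is a set $S\subseteq W$ of size $O(k\log k)$ such that, for every $f\in\mathcal F$, at least $|W|/8$ points $x\in W$ satisfy $S\Rightarrow_f x$.*

*Proof.* Consider a sequence $x_1,\dots,x_s\in W$. For $I\subseteq[s]$, let $W_f(I)$ be the set of $x\in W$ with $\{x_i:i\in I\}\Rightarrow_f x$. Let $\varphi_f(I)$ be the fraction of indices $j\notin I$ with $x_j\in W_f(I)$.

Among any $2k+1$ indices, those whose point is not inferred from the other $2k$ carry distinct points that form a star. So there are fewer than $k$ of them. By symmetry, $\varphi_f(I)$ has average at least $1/2$ over the sets $I$ of size $2k$. Hence, for every sequence and every $f$, at least a third of these sets have $\varphi_f(I)\ge1/4$.

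Call a set $I$ of size $2k$ *bad* if some $f$ has both $\varphi_f(I)\ge1/4$ and $|W_f(I)|<|W|/8$. Draw the $x_i$ uniformly and independently from $W$, and condition on $(x_i)_{i\in I}$. The set $W_f(I)$ depends on $f$ only through the labels and ranks of these $2k$ points, so it has at most $(4k)^{2k}$ possible values. By Hoeffding's inequality,
$$\Pr[I\text{ is bad}]\le(4k)^{2k}e^{-(s-2k)/32},$$
which is less than $1/3$ for a suitable $s=O(k\log k)$.

Fix a sequence for which fewer than a third of the sets are bad. For every $f$, some $I$ has $\varphi_f(I)\ge1/4$ and is not bad. Then $|W_f(I)|\ge|W|/8$, so $S=\{x_1,\dots,x_s\}$ works. ∎

Labeling and sorting $S$ takes $O(k\log^2k)$ queries. Apply this repeatedly to the set of points with unknown labels, until at most $k\log^2k$ remain, and query those directly. This gives the upper bound on $D(k,n)$.

## 4 Lower bounds

We first define a search problem on a single track, in which clues can be read at a price. We then turn it into a class of small inference dimension. The two lower bounds come from two choices of the search problem.

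### 4.1 Clue systems

**Definition 4.1.** A *clue system* consists of the following.

- A finite linearly ordered set $Y$ and a finite alphabet $\Sigma$.
- A set of *configurations* $(z,a)$, where $z\in Y$ is the *target* and $a:Y\setminus\{z\}\to\Sigma$ assigns the *clues*.
- For each $z\in Y$, a linear order $\prec_z$ on $Y\setminus\{z\}$ such that $y\prec_z y'$ whenever $y'$ lies strictly between $y$ and $z$.

The system is *decisive* if there are no three configurations $(z_i,a_i)$ with distinct targets such that
$$a_2(z_1)=a_3(z_1),\qquad a_1(z_2)=a_3(z_2),\qquad a_1(z_3)=a_2(z_3).$$

Fix an integer $b\ge1$. An unknown configuration is accessed through three operations.

1. A *test* of $y$ tells whether $y=z$. It costs $1$.
2. A *read* of $y$ returns $a(y)$. It costs $b$, and is allowed once a test has shown that $y\ne z$.
3. A *tie-break* of two points that have been read and have equal clues returns their order under $\prec_z$. It is free.

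### 4.2 From clue systems to comparison queries

Take a clue system, put $m=2^b|\Sigma|$, and let $q\ge m^2$ be a prime. Put $K=q^2$, and fix linear orders on $\Sigma$ and on $\mathbb F_q^2$.

> **The masked class.** The domain is $X=\mathbb F_q^2\times Y$. The set $\{p\}\times Y$ is *track* $p$. A function $f\in\mathcal F$ is specified by an arbitrary configuration $(z_p,a_p)$ for each track, and an arbitrary *mask* $r(x)\in\{0,1\}^b$ for each $x\in X$.
>
> 1. The targets $(p,z_p)$ receive the values $1,\dots,K$, in the order of their tracks.
> 2. A non-target $x=(p,y)$ has a *slope* $c(x)\in\{0,\dots,m-1\}$. This is the rank of $(r(x),a_p(y))$ in the lexicographic order on $\{0,1\}^b\times\Sigma$.
> 3. Writing $p=(p_1,p_2)$, its *bucket* is $\big(c(x),\ (p_1+c(x)p_2)\bmod q\big)$. Buckets are ordered lexicographically.
> 4. The non-targets receive distinct negative values. These are ordered by bucket, then by track, and then by $\prec_{z_p}$.

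There are $mq$ buckets. We identify the bucket $(c,u)$ with the line $\{p\in\mathbb F_q^2:p_1+cp_2=u\}$. A non-target in track $p$ lies in one of the $m$ buckets through $p$. Two distinct buckets have at most one track in common, and the bucket of a point determines its clue.

**Lemma 4.2.** *If the clue system is decisive, the masked class has inference dimension at most $34K$.*

*Proof.* Take a star for $f$ and delete the targets of $f$, of which there are at most $K$. Let $S$ be the remaining star, with witnesses $g_x$. Under $g_x$, the point $x$ is the target of its track, and the points of $S\setminus\{x\}$ are non-targets ordered as under $f$. Let $\beta_x(y)$ be the bucket of $y$ under $g_x$. Then
$$f(y)<f(y')\ \implies\ \beta_x(y)\le\beta_x(y')\qquad\text{for all }y,y'\in S\setminus\{x\}.\tag{1}$$

We will twice use the following fact. If two sequences are nondecreasing and each takes at most $\ell$ values, then the sequence of pairs takes at most $2\ell-1$ values.

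**Claim 4.3.** *Each track contains at most $2m+1$ points of $S$.*

*Proof.* Suppose the track has at least three points of $S$. Let $x$ and $x'$ be the first and last of them in the order of $Y$, and let $T$ be the rest. By (1), the pair $(\beta_x(y),\beta_{x'}(y))$ takes at most $2m-1$ values on $T$.

If two points of $T$ had the same pair, then $g_x$ would order them by $\prec_x$ and $g_{x'}$ would order them by $\prec_{x'}$. These two orders are opposite on $T$, whereas both witnesses order $T$ as $f$ does. So $|T|\le2m-1$. ∎

Call $y\in S$ *loose* if $\beta_x(y)\ne\beta_{x'}(y)$ for some $x,x'\in S\setminus\{y\}$.

**Claim 4.4.** *At most $30K$ points are loose.*

*Proof.* For a loose point $y$, let $\beta^-(y)<\beta^+(y)$ be the least and greatest values of $\beta_x(y)$ over $x\in S\setminus\{y\}$. Choose points $x^-(y)$ and $x^+(y)$ that attain them.

Form a graph on the loose points by joining each $y$ to those of $x^-(y),x^+(y)$ that are loose. Every subgraph has at most twice as many edges as vertices, so the graph is $5$-colorable. Let $L$ be an independent set containing at least a fifth of the loose points.

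Let $y,y'\in L$ with $f(y)<f(y')$. The point $x=x^-(y')$ is neither $y$ nor $y'$, so (1) gives
$$\beta^-(y)\le\beta_x(y)\le\beta_x(y')=\beta^-(y').$$
Taking $x=x^+(y)$ gives $\beta^+(y)\le\beta^+(y')$ in the same way. Hence the pair $(\beta^-(y),\beta^+(y))$ takes fewer than $2mq$ values on $L$.

Such a pair consists of two distinct lines through the track of $y$, and so it determines that track. Thus $L$ meets fewer than $2mq$ tracks. By Claim 4.3,
$$|L|\le2mq(2m+1)\le6m^2q\le6K.$$
∎

Finally, suppose that three points $x_1,x_2,x_3\in S$ of one track are not loose. On this track, the configurations of $g_{x_1},g_{x_2},g_{x_3}$ have these points as targets. Each $x_i$ has the same bucket, and hence the same clue, in the other two configurations. This contradicts decisiveness.

So at most $2K$ points of $S$ are not loose. The original star has at most $K+30K+2K=33K$ points, which proves the lemma. ∎

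Next we show how to answer queries about $f$ using the operations of Section 4.1. Mask bits are exposed only when needed.

> **The simulation.** For a label query on $x$, test $x$. For a comparison of distinct points $x,x'$:
>
> 1. Test both points. If either is a target, the answer is known.
> 2. Otherwise, for $i=1,\dots,b$, expose the $i$-th bits of both masks, unless they are already exposed. Stop at the first position where they differ. This position determines the answer.
> 3. If the masks are equal, read whichever of the two points has not been read before. Both buckets are now known. If the buckets and the tracks coincide, the clues are equal, and a tie-break determines the answer.

The answers are correct for every $f\in\mathcal F$ that agrees with the exposed bits and with the results of the operations.

**Lemma 4.5.**

1. *If the masks are uniform and independent of each other, of the configurations, and of the algorithm's coins, then the expected total cost is at most $6$ times the expected number of queries.*
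2. *The mask bits can be chosen at the time of exposure so that the total cost is at most $4$ times the number of queries.*

*Proof.* Each query causes at most two tests. A point is read at most once, and only after all $b$ bits of its mask are exposed. So the total cost of the reads is at most the number of exposed bits.

Consider a position in step 2 at which at least one new bit is exposed. With random masks, the two bits differ with probability $1/2$, conditionally on the past. So in expectation a comparison visits at most two such positions and exposes at most four bits. This proves the first item.

For the second item, choose the new bits at the first such position so that the masks differ there. A comparison then exposes at most two bits. ∎

### 4.3 Randomized algorithms

Let $Y=[t]$ and $\Sigma=\{\text{left},\text{right}\}$. Each target has one configuration, in which the clue of $y$ says on which side of $y$ the target lies. This system is decisive, because the middle one of three targets gets different clues in the other two configurations.

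Take any orders $\prec_z$ allowed by Definition 4.1. Two points with equal clues lie on the same known side of the target, so their order is known and tie-breaks reveal nothing.

**Lemma 4.6.** *Consider the masked class of this system, with $t\ge2^{16}b$. Suppose that for every $f$, with probability at least $2/3$, an algorithm outputs a labeling with at most $K/2$ errors. Then for some $f$ it makes at least $\frac1{48}Kb\log(t/b)$ queries in expectation.*

*Proof.* Choose all targets and masks uniformly and independently, and run the simulation. Put $u=t/b$ and $C=\frac b2\log u$. Call a track *cheap* if the output is correct on all of it and the operations on it cost at most $C$.

Fix a track $p$. Fix also the algorithm's coins, all masks, and all targets other than $z_p$. We count the values of $z_p$ for which $p$ is cheap.

For each $\rho\in\Sigma^{\lfloor C/b\rfloor}$, consider the run in which every test on $p$ is answered "no" and the reads on $p$ are answered by the successive letters of $\rho$. Stop this run before its cost on $p$ exceeds $C$, or when its answers become inconsistent.

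Suppose $p$ is cheap. Then for some $\rho$ the true run agrees with this run until the first successful test on $p$. If there is such a test, $z_p$ is one of the at most $C$ points of the track tested in the run for $\rho$. Otherwise the runs coincide, and $z_p$ is the unique point of the track that the run for $\rho$ labels positive. Therefore
$$\Pr[p\text{ is cheap}]\le\frac{2^{C/b}(C+1)}{t}\le\frac{\sqrt u\cdot b\log u}{t}=\frac{\log u}{\sqrt u}\le\frac1{16}.$$

In expectation, at least $\frac23\cdot\frac K2=K/3$ tracks are labeled correctly. So in expectation at least $K/3-K/16\ge K/4$ tracks cost more than $C$. By Lemma 4.5, the expected number of queries is at least $KC/24$. The same then holds for some fixed $f$. ∎

### 4.4 Deterministic algorithms

**Lemma 4.7.** *Let $b$ be a positive multiple of $4$ and let $t\ge8b^2$. There is a decisive clue system with $|Y|\le t$ and $|\Sigma|\le2^{6b}$, and an adversary that answers operations consistently with some configuration, such that the following holds. As long as the total cost is less than $\frac1{32}b^2\log(t/b^2)$, the answers are consistent with two configurations that have different targets.*

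*Proof.* We use integers $1\le P\le b$ and $J\ge1$, chosen at the end. Let $U$ be a set of size $b^24^P$.

**Claim 4.8.** *There are maps $h_1,\dots,h_P:U\to[b]$ with the following property. For all $A_1,\dots,A_P\subseteq[b]$ of size at most $b/2$, at least $b^2P$ elements $u\in U$ satisfy $h_i(u)\notin A_i$ for all $i$.*

*Proof.* Choose the maps uniformly at random. For fixed $A_1,\dots,A_P$, the number of such $u$ is binomial with mean at least $b^22^P\ge2b^2P$. By the Chernoff bound, it is less than $b^2P$ with probability at most $e^{-b^2P/4}\le e^{-bP}$. There are at most $2^{bP}$ choices of the sets. ∎

**The clue system.** Let $V=\{0,1\}^P\times U$, with any linear order, and call its elements *symbols*. Let $Y=V^J$, ordered lexicographically, and write $y=(y^1,\dots,y^J)$. Given a target $z$, the *depth* of $y\ne z$ is the least $j$ with $y^j\ne z^j$.

A *filter* is a subset of $V$ of one of two kinds:

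- $V\setminus\{v\}$, where $v\in V$;
- $E(\sigma,A)=\{(s,u)\in V: s\text{ does not begin with }\sigma,\text{ or }h_i(u)\in A\}$, where $i\in[P]$, $\sigma\in\{0,1\}^{i-1}$ and $A\subseteq[b]$.

A clue is a filter together with a *counter* in $\{0,\dots,b^2/4\}$. Since $b^2\le2^b$,
$$|\Sigma|\le(b^28^b+4^b)(b^2/4+1)\le2^{6b}.$$

A pair $(z,a)$ is a configuration if, for each $j\in[J]$, one can assign a filter $e_j(v)$ to every symbol $v\ne z^j$ so that:

- (i) $v\in e_j(v)$ and $z^j\notin e_j(v)$;
- (ii) for distinct $v,v'\neq z^j$, either $v\in e_j(v')$ or $v'\in e_j(v)$;
- (iii) the clue of each point $y$ of depth $j$ has filter $e_j(y^j)$.

The counters are arbitrary.

The order $\prec_z$ lists points by increasing depth. Within one depth, it lists the points below $z$ in increasing order, and then the points above $z$ in decreasing order. A point between $y$ and $z$ has depth at least that of $y$, so this order satisfies Definition 4.1.

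**The system is decisive.** Suppose three configurations with targets $x,y,w$ violate decisiveness. Let $E_x$ be the filter that $x$ has in both of the other configurations, and define $E_y$ likewise. Let $j$ be the first coordinate in which $x,y,w$ are not all equal.

Suppose first that $x^j,y^j,w^j$ are distinct. By (ii) for the target $w$, we may assume $x^j\in E_y$. But (i) for the target $x$ gives $x^j\notin E_y$, a contradiction.

Otherwise, after renaming, $x^j=y^j\ne w^j$. By (iii) for the target $w$, we have $E_x=E_y$. Let $\ell$ be the first coordinate in which $x$ and $y$ differ. By (i) for the target $y$ we have $x^\ell\in E_x$, and by (i) for the target $x$ we have $x^\ell\notin E_y$. This is again a contradiction.

**The adversary.** The adversary works in $J$ stages. At the end of stage $j$ it fixes $z^j$ and completes $e_j$. During stage $j$, a point is *live* if its first $j-1$ coordinates are $z^1,\dots,z^{j-1}$. For every other point, the depth, the filter and the side relative to $z$ are already fixed.

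A symbol $v$ is *tested* (or *read*) if a live point $y$ with $y^j=v$ has been tested (or read) in the current stage. The adversary will choose $z^j$ untested. So a point tested in an earlier stage is no longer live, and every read symbol is tested.

Each stage has $P$ phases. In phase $i$ the adversary holds a string $\sigma\in\{0,1\}^{i-1}$, which is empty in the first phase.

> **Phase $i$ of stage $j$.**
>
> 1. Answer every test with "no".
> 2. When a point that is not live is read, return its filter and the counter $0$.
> 3. When a live point $y$ is read, return $e_j(y^j)$ and a positive counter not yet used in this stage. If $e_j(y^j)$ is undefined, first set it to $E(\sigma,A)$, where
> $$A=\{h_i(u):(s,u)\text{ is a read symbol and }s\text{ begins with }\sigma\}.$$
> Here $y^j$ already counts as read.
> 4. End the phase as soon as its operations have cost at least $b^2/4$. Let $A_i$ be the value of the set $A$ at that moment. Replace $\sigma$ by whichever of $\sigma0$ and $\sigma1$ begins fewer read symbols, breaking ties arbitrarily.

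A phase contains at most $b/4$ reads and at most $b^2/4$ tests. So a stage has at most $Pb/4\le b^2/4$ reads, and there are enough counters.

Tie-breaks have forced answers. Two live points that were read have different counters, so at most one point of a tie-break is live. If neither is live, their depths and sides are known. If one is live, it will have depth $j$, which exceeds the depth of the other.

By induction, at most $b/4$ read symbols begin with $\sigma$ at the start of a phase. Indeed, the phase raises this number to at most $b/2$, and step 4 at least halves it. It follows that $|A_i|\le b/2$ for every $i$.

After phase $P$ we have $\sigma\in\{0,1\}^P$. By Claim 4.8, at least $b^2P$ symbols $(\sigma,u)$ satisfy $h_i(u)\notin A_i$ for all $i$. At most $b^2P/4$ symbols are tested, so at least two of these are untested. The adversary takes one of them as $z^j$. It sets $e_j(v)=V\setminus\{z^j\}$ for every unread $v\ne z^j$.

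We check (i) and (ii). A filter defined in step 3 contains every symbol read up to that time, including its own symbol. It does not contain $z^j$, because $z^j$ begins with the string $\sigma$ of that phase and $A\subseteq A_i$. The remaining filters contain every symbol except $z^j$. Both conditions follow.

After stage $J$, the adversary gives the counter $0$ to all unread points. This defines a configuration consistent with all answers so far, and further operations are answered according to it.

**The cost.** If the total cost is less than $JPb^2/4$, the last phase of the last stage has not ended. The adversary can end all remaining phases at once, since the argument above used only upper bounds on the length of a phase. It then has two choices for $z^J$, which give two consistent configurations with different targets.

It remains to choose $P$ and $J$ with $|Y|=(b^28^P)^J\le t$.

- If $t\le b^28^b$, take $J=1$ and $P=\lfloor\frac13\log(t/b^2)\rfloor$.
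- Otherwise take $P=b$ and $J=\lfloor\log t/\log(b^28^b)\rfloor\ge(\log t)/(8b)$.

In both cases $JP\ge\frac18\log(t/b^2)$. ∎

**Corollary 4.9.** *Every deterministic algorithm that reveals the labels of the masked class of this system makes at least $\frac1{128}Kb^2\log(t/b^2)$ queries on some $f$.*

*Proof.* Run the simulation with a separate copy of the adversary on each track, and choose mask bits as in the second item of Lemma 4.5. If the algorithm stops after fewer queries, some track has cost less than $\frac1{32}b^2\log(t/b^2)$. Complete the masks arbitrarily and fix consistent configurations on the other tracks. Lemma 4.7 then gives two functions that agree with all answers and have different labels. ∎

### 4.5 Choosing the parameters

*Proof of the lower bounds in Theorem 1.1.* Suppose first that $k$ exceeds a large absolute constant. By Bertrand's postulate there is a prime $q$ with $k/136\le q^2\le k/34$. Let $b$ be the largest multiple of $4$ with $2^{14b}\le q$. Then $K=\Theta(k)$, $b=\Theta(\log k)$ and $b\le\log k$.

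Both clue systems have $m\le2^{7b}$, so $q\ge m^2$. By Lemma 4.2, both masked classes have inference dimension at most $k$.

Let $\alpha=1$ in the randomized case and $\alpha=2$ in the deterministic case, and put $M=k\log^\alpha k$. We need a lower bound of order $M\log(1+n/M)$.

If $n\ge2^{16}M$, take $t=\lfloor n/K\rfloor\ge n/k$. The class has at most $n$ points, and $t/b^\alpha\ge n/M\ge2^{16}$. Lemma 4.6 or Corollary 4.9 gives the bound $\Omega(M\log(n/M))$.

If $n<2^{16}M$, it suffices to prove the bound $\Omega(n)$, since $M\log(1+n/M)=O(n)$. For $n$ above an absolute constant, let $k'<k$ be the largest integer with $2^{16}k'\log^\alpha k'\le n$. The previous case applies to $k'$ and gives $\Omega(k'\log^\alpha k')=\Omega(n)$.

Finally, if $k$ or $n$ is bounded by a constant, it suffices to prove the bound $\Omega(\log(n+1))$. The functions $x\mapsto x-\theta$ on $[n]$ have inference dimension at most $3$ and induce $n+1$ labelings, so the usual counting bound applies. ∎

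*Proof of Corollary 1.2.* Use the class of Section 4.3 with $q$ and $b$ as above and $t=\lfloor1/(2\epsilon)\rfloor$. Every concept has $K$ positive points, so the VC dimension is at most $K\le k$. A hypothesis with error at most $\epsilon$ mislabels at most $\epsilon Kt\le K/2$ points. For large $k$ and $\epsilon\le1/k$ we have $t/b\ge\epsilon^{-1/2}\ge2^{16}$. So Lemma 4.6 gives the bound, even if the learner may query any points of the domain. ∎

### 4.6 Other additional queries

*Proof of Theorem 1.3.* Take the system of Lemma 4.7 with $t=n$, and identify $\Sigma$ with a subset of $\mathbb F_2^{6b}$.

Let $G$ be a $6b\times20b$ binary matrix in which every nonempty sum of rows has weight greater than $b$. A random matrix fails to have this property with probability at most $2^{6b}e^{-8b}<1$, by Hoeffding's inequality. Deleting any $b$ columns of $G$ leaves a matrix of full row rank. So for every clue $\gamma$, the equation $Gr=\gamma$ has a solution that vanishes on any $b$ prescribed coordinates.

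The domain is $Y$. A function is specified by a configuration $(z,a)$ and, for each $y\ne z$, a string $r(y)\in\mathbb F_2^{20b}$ with $Gr(y)=a(y)$. Set $f(z)=0$, and let $-f(y)-1$ be the integer with binary expansion $r(y)$. The additional queries ask for single bits of $r(y)$, and are answered $0$ at the target.

The queries on a non-target determine its clue. So if a star contained three non-targets, their witnesses would violate decisiveness. Hence stars have at most three points, and the inference dimension is at most $4$.

We answer an algorithm's queries using the adversary of Lemma 4.7. Test every queried point. Answer the first $b$ bit queries on each non-target with $0$. At its next bit query, read the point and complete its string consistently with its clue. The strings of unread points can be completed for any clues.

The total cost is at most twice the number of queries. Hence a correct deterministic algorithm makes at least $\frac1{64}b^2\log(n/b^2)=\Omega(b^2\log n)$ queries. ∎

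## 5 The inference dimension of half spaces

The upper bound in Theorem 1.4 is Lemma 4.2 of KLMZ, which bounds the inference dimension by $16d\log(4Nd)$. For the lower bound we start from a direct sum of their three-dimensional example (their Lemma 4.14), noting that its base can be taken to be a constant.

**Lemma 5.1.** *Split the coordinates of $\mathbb R^{3K}$ into $K$ blocks of three. For $p\in[K]$ and $j\in[B]$, let $x_{p,j}$ equal $8^j(1,j,j^2)$ in block $p$ and zero elsewhere. These $KB$ points form a star for the class of linear functions. Their coordinates are integers between $0$ and $32^B$.*

*Proof.* For $0\le i\le B$, put $g_i(j)=8^j\big(2(j-i)^2-1\big)$. This is a linear function of $8^j(1,j,j^2)$, and it is negative exactly when $j=i$. The values of $|2u^2-1|$ at consecutive integers differ by a factor of at most $7$, so $|g_i(j)|$ is strictly increasing in $j$.

Let $\Lambda$ exceed all the values $|g_i(j)|$, and take the linear function with $f(x_{p,j})=\Lambda^pg_0(j)$. It is positive on all the points and orders them lexicographically by $(p,j)$. Replacing $g_0$ by $g_i$ in block $p$ makes $x_{p,i}$ negative, and preserves the labels and the order of the other points. This gives a witness for $x_{p,i}$. The bound on the coordinates follows from $B^2\le4^B$. ∎

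*Proof of Theorem 1.4.* It suffices to find stars of size $\Omega(d\log N)$ when $N\ge32$, and stars of size $\Omega(d\log d)$ in $\{0,1\}^d$.

For the first, apply Lemma 5.1 with $K=\lfloor d/3\rfloor$ and $B=\lfloor\frac15\log N\rfloor$.

For the second we may assume that $d$ is large. Choose a prime $q$ with $d/24\le q^2\le d/6$. Index the coordinates of $\mathbb R^{2q^2}$ by the points $p\in\mathbb F_q^2$ and by the $q^2$ lines $\ell=\{p:p_1+cp_2=u\}$, where $c,u\in\mathbb F_q$. Define a linear map $\pi:\mathbb R^{2q^2}\to\mathbb R^{q^2}$ on the standard basis by
$$\pi(\mathbf e_\ell)=\sum_{p\in\ell}\mathbf e_p,\qquad\pi(\mathbf e_p)=-\mathbf e_p.$$

Given a point $p$ and an integer $0\le T\le q$, select $T$ of these lines through $p$, together with all their points other than $p$. The lines meet only at $p$, so $\pi$ maps the indicator vector of this selection to $T\mathbf e_p$.

Three copies of $\pi$ therefore give a linear map $\mathbb R^{6q^2}\to\mathbb R^{3q^2}$ under which every point of Lemma 5.1, with $K=q^2$ and $B=\lfloor\frac15\log q\rfloor$, has a preimage in $\{0,1\}^{6q^2}$. Choose one preimage for each point, and compose $f$ and its witnesses with this map. The preimages, padded with zeros, form a star in $\{0,1\}^d$ of size $q^2B=\Omega(d\log d)$. ∎
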